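\documentclass[english,10pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{tikz}

\newcommand{\N}{\mathbb{N}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\title{Multi-flow window control in Network Calculus:\\ service curves and burst-independent stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Window-flow control is well understood in Network Calculus for a single flow. For several flows, a recent paper by Bouillard shows that the existing open-loop transformation is unsound, repairs it for special structures, and leaves interleaved windows open.

We consider token-bucket flows, strict rate-latency servers, blind multiplexing, and windows whose flows cross all their servers. For tandems, we give a closed-form per-flow service curve for any arrangement of the windows. It yields a linear stability condition. When overlapping windows share a flow, we prove that this condition is necessary and sufficient for stability under all bursts. We also determine this stability region, up to its boundary, in arbitrary topologies, cyclic or not, when each flow has its own end-to-end window and paths that separate do not meet again.

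Finally, if the servers are exact transmission delays, we show that it is undecidable whether a flow is guaranteed any service, even with two servers.
\end{abstract}

\section{Introduction}

A window bounds the amount of data in a part of a network by holding the excess at its entrance. This protects the buffers, but it also lets congestion travel upstream: a flow can be delayed by traffic that it never meets, and a network can be unstable although no server is overloaded. The designer then needs to know which arrival rates can be accepted, and with which delays.

\paragraph{Windows with one flow.}
Agrawal et al.~\cite{ACOR99} showed that a window acts as an additional server, the \emph{throttle}, whose service curve is a sub-additive closure. Sequences of windows are handled in the same algebra~\cite{BPC09,ZS22}.

\paragraph{Windows with several flows.}
Hamscher et al.~\cite{HWS25} proposed to open the feedback loops as for one flow, and then to subtract the cross traffic using service curves with negative values~\cite{HCS24}. Bouillard~\cite{Bou26} showed that this can hide instabilities. She introduced a hypothesis (H), under which the flows that release a window are those that enter it, and gave an analysis for examples with one flow per window or with nested windows. For two interleaved windows on three servers, her method leads to an unsolved fixed point~\cite[Section~7.4]{Bou26}, and she suggests that nesting is what makes an analysis possible.

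\paragraph{The problem with bursts.}
A residual service curve placed inside a sub-additive closure pays for the bursts of the cross traffic at every round trip. The guaranteed rate then tends to 0 when these bursts grow, however small the load. We look instead for the rates at which the network is stable for \emph{all} bursts, as in adversarial queueing theory~\cite{BKRSW01}. We call this \emph{robust stability}.

\paragraph{Related results and techniques.}
The closest result on rates is due to Baccelli and Bonald~\cite{BB99}, for one controlled connection crossing FIFO queues with exogenous random traffic. They show that its throughput depends on the burstiness of that traffic, with bounds attained by rescaling it. Our instability proofs exploit the same effect, with cross flows that are themselves controlled. Our upper bounds extend the backward induction of the PMOO and linear programming analyses~\cite{SZM08,BJT10}, in the form of~\cite[Lemma~7]{Bou26}. For general topologies we adapt the quadratic Lyapunov function used for maximal matching and maximal scheduling~\cite{DP00,WSP07}. The resulting condition resembles those of maximal scheduling~\cite{CKLS08} and the route interference conditions for FIFO networks without feedback~\cite{CFZF98,RL08}.

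\paragraph{Contributions:}
We assume (H) and blind multiplexing throughout. The first three results are for token-bucket flows and strict rate-latency servers.
\begin{itemize}
\item We give a non-negative per-flow service curve for tandems with any feedback structure. It needs no fixed point and no minimal arrival curve, and each burst is paid once (Section~\ref{sec:curve}).
\item We give a necessary and sufficient condition for the robust stability of \emph{linked} tandems, a class that contains every tandem whose overlapping windows share a flow. This includes the interleaved network of~\cite{Bou26}. For a flow entering at the head of a single linked chain of windows, our delay bound is asymptotically exact for large bursts (Sections~\ref{sec:jam} and~\ref{sec:tandem}).
\item In any topology where the flows of each window cross the same throttles inside it, we give a sufficient condition with explicit bounds. It is exact up to the boundary if every path is covered by a chain of overlapping windows, paths do not meet twice, and shared windows are at least their bandwidth-delay product (Section~\ref{sec:general}).
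\item For tandems of two exact transmission delays, no algorithm decides whether a given flow is guaranteed a positive rate (Section~\ref{sec:undec}).
\end{itemize}

\section{Network Calculus framework}

We refer to~\cite{BBL18} for the classical results. The token-bucket curve is $\gamma_{r,b}(t)=b+rt$ for $t>0$, with $\gamma_{r,b}(0)=0$, and the rate-latency curve is $\beta_{R,T}(t)=R(t-T)_+$.

\subsection{The network model}

A network has finitely many \emph{nodes}, which are servers or throttles, and $m$ flows. Flow $i$ follows a path $\pi_i$ of distinct nodes. We write $i\in v$ if it crosses node $v$, and we assume that each node is crossed by some flow.

The cumulative arrival and departure processes of flow $i$ at node $v$ are $A_i^{(v)}\geq D_i^{(v)}$. They are non-decreasing, left-continuous and null for $t\leq 0$. The departures from a node are the arrivals at the next one, and $A_i$ and $D_i$ denote the processes at the two ends of $\pi_i$. The backlog of flow $i$ at $v$ is $Q_i^{(v)}=A_i^{(v)}-D_i^{(v)}$. A node is \emph{backlogged} if some flow has a positive backlog there, and \emph{empty} otherwise.

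\paragraph{Servers:}
server $j$ offers the strict service curve $\beta_{R_j,T_j}$, with $0<R_j<\infty$. If it is backlogged throughout $(s,t]$, then
\[
\sum_{i\in j}\big(D_i^{(j)}(t)-D_i^{(j)}(s)\big)\geq R_j(t-s-T_j).
\]
We denote by $start_j(t)$ the last time in $[0,t]$ at which $j$ is empty. It exists by left-continuity.

\paragraph{Windows:}
each throttle $w$ is the entrance of a window, also denoted $w$, with a size $W_w>0$ and an exit server $e_w$. We use the hypothesis of~\cite{Bou26} in the following form.
\begin{itemize}
\item[(H)] After $w$, all the flows that cross $w$ cross the same sequence of servers up to and including $e_w$.
\end{itemize}
These are the \emph{servers of the window}. Other flows may cross them, and the flows of $w$ need not cross the same throttles on their way to $e_w$. The control is described by
\begin{equation}\label{eq:window}
\sum_{i\in w}D_i^{(w)}=\min\Big(\sum_{i\in w}A_i^{(w)},\ W_w+\sum_{i\in w}D_i^{(e_w)}\Big).
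\end{equation}
Call $\sum_{i\in w}(D_i^{(w)}-D_i^{(e_w)})$ the \emph{content} of the window, and say that the window is \emph{full} when its content is $W_w$. Equation~\eqref{eq:window} means that the content never exceeds $W_w$, and that the window is full whenever its throttle is backlogged.

A \emph{trajectory} is any family of processes that satisfies these constraints. No order is imposed between flows, at servers or at throttles (blind multiplexing), and each flow is FIFO. As usual in this fluid model, a server may be faster than its guarantee. In particular, data may cross a server instantaneously, and may cross a full window by leaving it as it enters. Our lower bounds use this freedom.

\subsection{Stability and costs}

Each flow $i$ has a rate $r_i>0$ and a burst $b_i\geq 0$. A trajectory is \emph{admissible} if every $A_i$ is $\gamma_{r_i,b_i}$-constrained, that is, $A_i(t)-A_i(s)\leq\gamma_{r_i,b_i}(t-s)$ for $s\leq t$.

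\begin{defi}
A network is \emph{stable} if its backlog is bounded over all times and all admissible trajectories. It is \emph{robustly stable} if it is stable for every choice of the bursts, all other parameters being fixed.
\end{defi}

We will use the classical bounds: if a $\gamma_{r,b}$-constrained flow is offered the (min,plus) service curve $\beta_{R,T}$ with $R\geq r$, then its delay is at most $T+b/R$, its backlog is at most $b+rT$, and its output is $\gamma_{r,b+rT}$-constrained.

\begin{defi}
The \emph{cost} of a server $j$ is $c_j=1/R_j$. The cost of a throttle $w$ is
\[
c_w=\frac{1}{W_w}\sum_{j\text{ server of }w}T_j
\]
if its window has at least two servers, and $c_w=0$ if it has only one.
\end{defi}

A cost is a time per unit of data. For a throttle, it is the latency of one round trip divided by the amount of data that this round trip carries.

\section{A service curve for arbitrary feedback structures}
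\label{sec:curve}

A network is a \emph{tandem} if its nodes are numbered $1,\ldots,n$ so that each path is increasing and contains all the servers between its first and last nodes. A path may skip throttles. In a tandem, we set
\[
T=\sum_{j\text{ server}}T_j,\qquad \kappa_k=\max_{v\in\pi_k}c_v,\qquad \rho=\sum_k\kappa_kr_k .
\]
Every path ends with a server, so $\kappa_k>0$.

The next lemma says that a tandem with windows works like one server, which needs time $\kappa_k$ for each unit of flow $k$. The proof follows the backlogged periods backward in time, and jumps to the exit of a window when it meets a backlogged throttle. It may visit a server many times, but it counts each unit of data only once.

\begin{lemma}\label{lem:walk}
Consider a trajectory of a tandem, and $t\geq0$.
\begin{enumerate}
\item There exists $s\in[0,t]$ such that $D_k(t)\geq A_k(s)$ for all $k$, and
\[
t-s\leq T+\sum_k\kappa_k\big(D_k(t)-A_k(s)\big).
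\]
\item If $t_0\leq t$ and $D_i(t)<A_i(t_0)$ for some flow $i$, then
\[
t-t_0\leq T+\sum_k\kappa_k\big(D_k(t)-D_k(t_0)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $p\in\{0,\ldots,n\}$, let $X_k(p,\cdot)$ be the departure process of flow $k$ from the last node of $\pi_k$ numbered at most $p$, or $A_k$ if there is no such node. Then $X_k(p,u)$ is non-increasing in $p$ and non-decreasing in $u$, with $X_k(0,\cdot)=A_k$ and $X_k(n,\cdot)=D_k$.

We define a walk on the pairs $(p,u)$. It starts at $(n,t)$ and stops when $p=0$. For each move, $x_k$ denotes the decrease of $X_k$.
\begin{itemize}
\item[a)] If $p$ is a server, go to $(p-1,u')$, where $u'=start_p(u)$. As $p$ is empty at time $u'$, we have $X_k(p-1,u')=X_k(p,u')$ for all $k$, so $x_k\geq0$. The strict service curve gives $\sum_{k\in p}x_k\geq R_p(u-u'-T_p)$, hence
\begin{equation}\label{eq:move}
u-u'\leq T_p+\sum_k\kappa_kx_k .
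\end{equation}
\item[b)] If $p$ is a throttle that is empty at time $u$, go to $(p-1,u)$. Then $x_k=0$ for all $k$.
\item[c)] If $p$ is a throttle that is backlogged at time $u$, jump to $(e_p,u)$. As $e_p>p$, we have $x_k\geq0$ for all flows, whether or not they cross $p$. As the window is full, $\sum_{k\in p}x_k=W_p$.
\end{itemize}
The non-negative quantity $\sum_kX_k$ never increases, and each jump lowers it by at least $\min_wW_w$. So there are finitely many jumps, and the walk stops at some $(0,s)$. Since no $X_k$ increases, $D_k(t)\geq A_k(s)$ for all $k$.

There is no jump at a window $w$ with a single server. Indeed, the walk starts at a server and jumps land on servers. It therefore reaches $(w,u)$ by a move a) at $e_w$, followed only by moves b). Then $X_k(w,u)=X_k(e_w,u)$ for all $k$, so the window has content 0 and its throttle is empty. Consequently, every jump at a window $w$ satisfies
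\begin{equation}\label{eq:jump}
\sum_{j\text{ server of }w}T_j=c_wW_w\leq\sum_k\kappa_kx_k .
\end{equation}

Between two moves a) at the same server $j$, there is a jump at a window $w$ with $w<j\leq e_w$, and $j$ is a server of this window. So the sum of $T_p$ over all moves a) is at most $T$ plus the sum of the left-hand sides of~\eqref{eq:jump} over all jumps. Summing~\eqref{eq:move}, we obtain that $t-s$ is at most $T$ plus the total decrease of $\sum_k\kappa_kX_k$. This is the first statement.

For the second, $A_i(s)\leq D_i(t)<A_i(t_0)$ implies $s<t_0$. So some move a) goes from $(p,u)$ to $(p-1,u')$ with $u'<t_0\leq u$. Stop this move, and the walk, at $(p,t_0)$. Server $p$ is backlogged on $(t_0,u]$, so~\eqref{eq:move} holds for the shortened move. The same summation gives $t-t_0\leq T+\sum_k\kappa_k(D_k(t)-X_k(p,t_0))$, and $X_k(p,t_0)\geq D_k(t_0)$.
\end{proof}

\begin{theorem}\label{th:curve}
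In a tandem satisfying (H), flow $i$ is offered the (min,plus) service curve
\[
\beta_i(t)=\frac1{\kappa_i}\Big(t-T-\sum_{k\neq i}\kappa_k(b_k+r_kt)\Big)_+ .
\]
If $\rho\leq1$, the tandem is robustly stable, and the delay of flow $i$ is at most
\begin{equation}\label{eq:delay}
\frac{T+\sum_k\kappa_kb_k}{1-\sum_{k\neq i}\kappa_kr_k}.
\end{equation}
\end{theorem}

\begin{proof}
Take $s$ as in Lemma~\ref{lem:walk}. For $k\neq i$, we have $D_k(t)-A_k(s)\leq b_k+r_k(t-s)$. Together with $D_i(t)\geq A_i(s)$, the lemma gives $D_i(t)\geq A_i(s)+\beta_i(t-s)$. If $\rho\leq1$, then $\beta_i$ is a rate-latency curve with rate $(1-\sum_{k\neq i}\kappa_kr_k)/\kappa_i\geq r_i$, and the classical bounds apply.
\end{proof}

\begin{example}
Flow 1 crosses two servers inside a window of size $W$, and an uncontrolled flow 2 with $r_2<R_1$ crosses the first server. The residual service curve of flow 1 inside the window has latency at least $b_2/R_1$. The throttle service curve built from it has long-term rate at most $WR_1/b_2$, which vanishes for large $b_2$. Theorem~\ref{th:curve} guarantees the rate $(1-r_2/R_1)/\kappa_1$ for every $b_2$.
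\end{example}

The two methods are complementary: when the bursts are small compared with the windows, the method of~\cite{Bou26} can give finite bounds although $\rho>1$.

\section{Keeping a window full}
\label{sec:jam}

We now prepare the instability proofs. The topology is arbitrary in this section. We first show that several flows can take turns in keeping a window full, and then how each of them does so.

\begin{defi}
Flow $k$ \emph{jams} the throttle $w$ with cost $\kappa>0$ if there are a constant $K$ and a trajectory such that, for all $t>0$, the window $w$ is full, $A_k(t)\leq K+t/\kappa$, and $A_l(t)\leq K$ for all $l\neq k$.
\end{defi}

A jam with cost $\kappa$ is also a jam with any smaller positive cost.

\subsection{Taking turns}

\begin{lemma}\label{lem:turns}
Assume that each flow $k$ of a set $I$ jams $w$ with cost $\kappa'_k$. Let $a_1,\ldots,a_m>0$ satisfy $\sum_{k\in I}\kappa'_ka_k>1$. Then there are $\theta\in(0,1)$, a constant $K$ and a trajectory in which the window $w$ is full for all $t>0$ and every flow $l$ is $\gamma_{\theta a_l,K}$-constrained.
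\end{lemma}

\begin{proof}
Let $S=\sum_{k\in I}\kappa'_ka_k$, $\theta\in(1/S,1)$ and $G=\max_jR_jT_j$. Let $K_0$ be a constant valid for all the jams. Cut time into periods of length $\tau$, and each period into one phase per flow $k\in I$, of length $\tau\kappa'_ka_k/S$.

We build the trajectory phase by phase. In a phase $(t_1,t_2]$ of flow $k$, each process $F$ of each flow $l$ is defined by
\[
F(t)=A_l(t_1)+G+\tilde F(t-t_1),
\]
where $\tilde F$ is the corresponding process in the jam by flow $k$. In words, the network is emptied, a burst $G$ of every flow crosses it, and the jam starts.

Since $F(t_1)\leq A_l(t_1)$, the processes are non-decreasing, and they are left-continuous. Backlogs and contents are those of the current jam, so~\eqref{eq:window} holds and the window $w$ is full. Suppose that a backlogged period $(s,t]$ of server $j$ is cut by the phases into $q$ pieces. Each piece is a backlogged period in a jam, and at least $G$ is served in addition at each cut. The total service is thus at least $R_j(t-s-qT_j)+(q-1)G\geq R_j(t-s-T_j)$. So we have a trajectory.

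In each period, flow $l$ sends at most $\tau a_l/S+m(G+K_0)$, which is at most $\theta a_l\tau$ if $\tau$ is large enough. An interval of length $u$ meets at most $u/\tau+2$ periods, so we can take $K=2\tau\max_la_l$.
\end{proof}

\begin{lemma}\label{lem:unstable}
Assume that the path of some flow $i$ starts with the throttle $w$, and that each flow $k$ of a set $I$ jams $w$ with cost $\kappa'_k$. If $\sum_{k\in I}\kappa'_kr_k>1$, then the network is not robustly stable.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:turns} with $a_l=r_l$, and replace $A_i$ by the larger process $\gamma_{r_i,K}$. This only adds backlog at $w$, whose window is always full, so we still have a trajectory. It is admissible when all bursts equal $K$, and $A_i(t)-D_i(t)\geq(1-\theta)r_it$.
\end{proof}

\subsection{Jams along one flow}

Each window crossed by flow $k$ covers the part of $\pi_k$ from its throttle to its exit. Merge these parts whenever they have a node in common. We call the resulting disjoint sub-paths the \emph{stretches} of flow $k$. A stretch starts with a throttle.

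\begin{lemma}\label{lem:stretch}
Consider a stretch of flow $k$, with first throttle $w_1$.
\begin{enumerate}
\item Any flow $l$ (possibly $k$) that crosses a server $j$ of the stretch jams $w_1$ with cost $c_j$.
\item If $w$ is a throttle of the stretch and $0<\kappa<c_w$, then flow $k$ jams $w_1$ with cost $\kappa$. In this jam, only flow $k$ has a backlog, and only inside the stretch.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the nodes of the stretch $1,2,\ldots$ along $\pi_k$. Consider the graph with an arc $p\to p-1$ of length 0 for each $p\geq2$, and an arc $p\to e_p$ of length $W_p$ for each throttle $p$. By definition of a stretch, it is strongly connected. Let $d(p,j)$ be the distance from $p$ to a server $j$. Considering the first arc of a shortest path gives
\[
d(p,j)=
\begin{cases}
d(p-1,j)&\text{if $p\neq j$ is a server,}\\
\min\big(d(p-1,j),\,W_p+d(e_p,j)\big)&\text{if $p\geq2$ is a throttle,}\\
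W_1+d(e_1,j)&\text{if }p=1.
\end{cases}
\]
Given a server $j(t)$ and a number $\xi(t)\geq0$ for each $t>0$, set
\[
D_k^{(p)}(t)=\xi(t)+d(p,j(t)),
\]
and let flow $k$ have no backlog at node 1 or outside the stretch. When the other flows have no backlog, the identities above show that~\eqref{eq:window} holds, that the window $w_1$ is full, and that all servers but $j(t)$ are empty. The backlog at $j=j(t)$ is $d(j-1,j)\geq0$. It remains to make the processes non-decreasing and to respect the service curve of $j(t)$.

For the first statement, take $j(t)=j$ and $\xi=0$, and add $R_jt$ to all the processes of flow $l$. No backlog changes, and server $j$ always serves at rate $R_j$.

For the second, $c_w>0$, so the window $w$ has servers $j_1<\cdots<j_q$ with $q\geq2$. Let $j(t)$ visit them cyclically, and stay at $j_h$ during a left-open interval of length $T_{j_h}+\eta$, where $\eta>0$. During this stay, $\xi$ is constant for a time $T_{j_h}$ and then grows at rate $R_{j_h}$. As $j_h$ is empty between its stays, its strict service curve is respected. When $j(t)$ returns from $j_q$ to $j_1$, let $\xi$ jump by $W_w$.

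We have $d(j_{h+1},j_h)=0$ and $d(j_1,j_q)\leq W_w$. By the triangle inequality, $d(p,j_h)\leq d(p,j_{h+1})$ and $d(p,j_q)\leq d(p,j_1)+W_w$, so the processes are non-decreasing. In each cycle, of duration $c_wW_w+q\eta$, flow $k$ sends $W_w+\eta\sum_hR_{j_h}$. Its average rate is less than $1/\kappa$ for $\eta$ small enough.
\end{proof}

\section{The stability region of linked tandems}
\label{sec:tandem}

In a tandem, merge the intervals of nodes $[w,e_w]$ whenever they intersect. The resulting intervals, and the servers that belong to none of them, are the \emph{blocks}. A block $J$, together with the parts of the flows that cross it, is itself a tandem. Its load is
\[
\rho(J)=\sum_{k:\ \pi_k\cap J\neq\emptyset}r_k\max_{v\in\pi_k\cap J}c_v .
\]
Every node $v$ of a block, except the first, satisfies $w<v\leq e_w$ for some window $w$.

\begin{defi}
A tandem is \emph{linked} if each throttle $v$ that is not the first node of its block shares a flow with some window $w$ such that $w<v\leq e_w$.
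\end{defi}

This holds if any two overlapping windows share a flow, and in particular if one flow is controlled by all the windows. Nothing is assumed about nesting or about the window sizes. In a linked block, congestion at any node can be propagated to the entrance.

\begin{lemma}\label{lem:linked}
Consider a linked tandem made of one block, whose node 1 is a throttle. Every flow $k$ jams node 1 with any cost $\kappa\in(0,\kappa_k)$.
\end{lemma}

\begin{proof}
We maintain a trajectory with $A_k(t)\leq K+t/\kappa$ and $A_l(t)\leq K$ for $l\neq k$, for some $K$, and a node $v$ such that, for $t>0$:
\begin{enumerate}
\item[(i)] $v$ is a server that always serves at rate $R_v$, or a throttle whose window is always full;
\item[(ii)] every window $w<v$ has a constant content.
\end{enumerate}
If $\kappa_k$ is the cost of a server of $\pi_k$, let $v$ be this server, and let all the processes of flow $k$ be $R_vt$, the other flows being null. Otherwise, $\kappa_k$ is the cost of a throttle of $\pi_k$. We then take the second jam of Lemma~\ref{lem:stretch}, and let $v$ be the first throttle of the stretch. A window of flow $k$ that starts before $v$ ends before $v$. In both cases, the windows $w<v$ have content 0.

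Suppose that $v>1$. There are a window $w$ with $w<v\leq e_w$ and a flow $l$ that crosses both $w$ and $v$: this follows from the definition of a tandem if $v$ is a server, and from the linking if $v$ is a throttle. For $t>0$, add a constant $q\geq0$ to all the processes of flow $l$ up to its arrival process at $v$. The only backlog that changes is at $v$, where (i) allows any backlog. The only contents that change are those of the windows $w'$ crossed by $l$ with $w'<v\leq e_{w'}$, and they increase by $q$.

By (ii), these contents are constant. So we can choose $q$ such that none of these windows exceeds its size and one of them, $w'$, is always full. If one was already full, then $q=0$, so~\eqref{eq:window} is preserved. Now (i) and (ii) hold at $w'<v$. After finitely many steps we reach $v=1$.
\end{proof}

\begin{theorem}\label{th:tandem}
A tandem satisfying (H) is robustly stable if $\rho(J)\leq1$ for every block $J$. For a linked tandem, this condition is also necessary.
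\end{theorem}

\begin{proof}
For sufficiency, apply Theorem~\ref{th:curve} to the blocks from left to right. In each block, every flow $k$ is offered a rate-latency curve of rate at least $r_k$. Its backlog there is bounded, and it leaves the block with a token-bucket arrival curve of rate $r_k$.

Conversely, let $\rho(J)>1$ in a linked tandem. A trajectory of $J$ extends to the whole tandem by keeping all other nodes empty, so we may assume that $J$ is the whole tandem. If $J$ is a single server, it is overloaded. Otherwise, choose $\kappa'_k\in(0,\kappa_k)$ with $\sum_k\kappa'_kr_k>1$, and apply Lemmas~\ref{lem:linked} and~\ref{lem:unstable} to node 1.
\end{proof}

The same trajectories show that the dependence of~\eqref{eq:delay} on the bursts is optimal.

\begin{theorem}\label{th:delay}
Consider a linked tandem satisfying (H), made of one block whose node 1 is a throttle. Assume that $\rho\leq1$, that flow $i$ crosses node 1, and that the bursts are $\lambda b_k$ with all $b_k>0$. The worst-case delay $d_i(\lambda)$ of flow $i$ satisfies
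\[
\lim_{\lambda\to\infty}\frac{d_i(\lambda)}{\lambda}=\frac{\sum_k\kappa_kb_k}{1-\sum_{k\neq i}\kappa_kr_k}.
\]
\end{theorem}

\begin{proof}
The upper bound is~\eqref{eq:delay}. Let $\ell>0$ be smaller than the right-hand side. Set $a_i=b_i/\ell$ and $a_k=r_k+b_k/\ell$ for $k\neq i$, so that $\sum_k\kappa_ka_k>1$. By Lemmas~\ref{lem:linked} and~\ref{lem:turns}, there is a trajectory in which the first window is always full and each flow $k$ is $\gamma_{\theta a_k,K}$-constrained, where $\theta<1$ and $K$ do not depend on $\lambda$.

Take $\lambda$ so large that $K+\theta\lambda b_k<\lambda b_k$ for all $k$. On $[0,\lambda\ell]$, each flow $k\neq i$ is then $\gamma_{r_k,\lambda b_k}$-constrained, and flow $i$ sends less than $\lambda b_i$. Replace $A_i$ by a single burst $\lambda b_i$ at time 0, the excess waiting at node 1. Just after time $\lambda\ell$, stop the arrivals and empty the network. This trajectory is admissible and $D_i(\lambda\ell)<\lambda b_i$, so $d_i(\lambda)\geq\lambda\ell$.
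\end{proof}

\begin{example}
Figure~\ref{fig:inter} shows the interleaved network left open in~\cite[Section~7.4]{Bou26}. It is one linked block, with
\[
\kappa_2=\max\Big(\frac1{R_1},\frac1{R_2},\frac{T_1+T_2}{W_1}\Big),\quad
\kappa_3=\max\Big(\frac1{R_2},\frac1{R_3},\frac{T_2+T_3}{W_2}\Big),\quad
\kappa_1=\max(\kappa_2,\kappa_3).
\]
It is robustly stable if and only if $\kappa_1r_1+\kappa_2r_2+\kappa_3r_3\leq1$, and~\eqref{eq:delay} then bounds the three delays.

With $R_1=R_3=1$, $R_2=2$ and no latency, the condition is $r_1+r_2+r_3\leq1$, whatever the window sizes. Without windows, $r_1+r_2\leq1$ and $r_1+r_3\leq1$ would be enough.
\end{example}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[nd/.style={rectangle,draw,minimum height=0.9cm,minimum width=0.9cm}]
\node[nd,rounded corners,label=below:$W_1$] at (0,0) {};
\node[nd,label=below:server 1] at (2,0) {};
\node[nd,rounded corners,label=below:$W_2$] at (4,0) {};
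\node[nd,label=below:server 2] at (6,0) {};
\node[nd,label=below:server 3] at (8,0) {};
\draw[red,very thick,->] (-1.3,0) node[left]{1} -- (9.2,0);
\draw[olive,very thick,->] (-0.9,0.25) node[left]{2} -- (3,0.25) -- (3.4,0.7) -- (4.6,0.7) -- (5,0.25) -- (7,0.25);
\draw[blue,very thick,->] (3.2,-0.25) node[left]{3} -- (9.2,-0.25);
\end{tikzpicture}
\caption{The first window covers servers 1 and 2 and controls flows 1 and 2. The second covers servers 2 and 3 and controls flows 1 and 3.}
\label{fig:inter}
\end{figure}

\section{Networks with an arbitrary topology}
\label{sec:general}

We now allow any topology, including cyclic dependencies, and strengthen (H).
\begin{itemize}
\item[(H')] All the flows of a window $w$ cross the same sequence of nodes, throttles included, from $w$ to $e_w$.
\end{itemize}
This holds, for instance, when each window controls one flow, and in the nested examples of~\cite{Bou26}.

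A \emph{common segment} of flows $i$ and $k$ is a maximal sequence of nodes that appear consecutively, in the same order, in both paths. The common segments partition $\pi_i\cap\pi_k$; for $k=i$, the only one is $\pi_i$. By (H'), a common segment that contains a throttle $w$ continues at least to $e_w$. So each common segment $\sigma$ contains a server, and its cost $c(\sigma)=\max_{v\in\sigma}c_v$ is positive. We define
\[
M_{ik}=\sum_{\sigma\text{ common segment of }i,k}c(\sigma),\qquad
\rho_i=\sum_kM_{ik}r_k,\qquad
L_i=\sum_{j\text{ server of }\pi_i}T_j .
\]
The matrix $M$ is symmetric. This symmetry is what lets us handle cyclic dependencies without a fixed point.

\subsection{Progress along one path}

Let $\Sigma_i$ be the set of pairs $(k,\sigma)$, where $\sigma$ is a common segment of $i$ and $k$. For $v\in\pi_i$, let $\Sigma_i(v)$ be the set of those pairs for which $\sigma$ ends at or after $v$ on $\pi_i$. We write $D_k^\sigma$ for the departure process of flow $k$ from the last node of $\sigma$.

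\begin{lemma}\label{lem:path}
Assume (H'). If $v\in\pi_i$, $h\geq0$ and $D_i(t+h)<A_i^{(v)}(t)$, then
\[
h\leq L_i+\sum_{(k,\sigma)\in\Sigma_i(v)}c(\sigma)\big(D_k^\sigma(t+h)-D_k^\sigma(t)\big).
\]
\end{lemma}

\begin{proof}
Keep only the nodes of $\pi_i$ from $v$ on. Regard each $(k,\sigma)\in\Sigma_i(v)$ as a separate flow, whose path is the remaining part of $\sigma$. By (H'), this is a tandem satisfying (H), with unchanged node costs, and the processes at its nodes form a trajectory of it. Apply the second statement of Lemma~\ref{lem:walk}.
\end{proof}

\subsection{A quadratic Lyapunov function}

Let $B_i=A_i-D_i$ and $B=\sum_iB_i$. The amount of flow $k$ that has entered the network but has not yet left $\sigma$ is $U_k^\sigma=A_k-D_k^\sigma$. We set
\[
V=\sum_i\sum_{(k,\sigma)\in\Sigma_i}c(\sigma)\,U_i^\sigma U_k^\sigma ,
\]
and
\[
\varepsilon=1-\max_i\rho_i,\quad
\Theta=\max_i\Big(L_i+\sum_kM_{ik}b_k\Big),\quad
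\Gamma=\sum_i\sum_{(k,\sigma)\in\Sigma_i}\frac1{c(\sigma)},\quad
\mu=\max_{i,k}M_{ik}.
\]
Note that $M_{ii}B_i^2\leq V\leq\mu B^2$, that $\sum_i1/M_{ii}\leq\Gamma$, and that $\mu\Gamma\geq1$.

\begin{lemma}\label{lem:drift}
Assume (H') and $\varepsilon>0$, and let $h>2\Theta/\varepsilon$. In every admissible trajectory and for all $t$,
\[
V(t+h)\leq V(t)-\varepsilon hB(t)+3\Gamma h^2 .
\]
\end{lemma}

\begin{proof}
Let $a_k=b_k+r_kh$. The choice of $h$ gives, for all $i$,
\begin{equation}\label{eq:h}
L_i+\sum_kM_{ik}a_k\leq h-\varepsilon h/2 .
\end{equation}
Departures can be arbitrarily large, so we truncate them:
\[
\delta_k^\sigma=\min\big(D_k^\sigma(t+h)-D_k^\sigma(t),\ h/c(\sigma)\big).
\]
Then $0\leq U_k^\sigma(t+h)\leq U_k^\sigma(t)+a_k-\delta_k^\sigma$. Expanding the products and using the symmetry between $i$ and $k$, we get
\[
V(t+h)\leq V(t)+2\sum_{i,k,\sigma}c(\sigma)U_i^\sigma(t)(a_k-\delta_k^\sigma)
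+\sum_{i,k,\sigma}c(\sigma)(a_i-\delta_i^\sigma)(a_k-\delta_k^\sigma).
\]
By~\eqref{eq:h}, the four numbers $a_i,a_k,\delta_i^\sigma,\delta_k^\sigma$ lie in $[0,h/c(\sigma)]$. So the last sum is at most $\Gamma h^2$.

Since $U_i^\sigma$ is the sum of $Q_i^{(v)}$ over the nodes $v$ of $\pi_i$ up to the end of $\sigma$, the first sum equals
\[
\sum_i\sum_{v\in\pi_i}Q_i^{(v)}(t)\,g_{i,v},\qquad\text{where}\quad
g_{i,v}=\sum_{(k,\sigma)\in\Sigma_i(v)}c(\sigma)(a_k-\delta_k^\sigma).
\]
By~\eqref{eq:h}, we always have $g_{i,v}\leq h-\varepsilon h/2$. Say that $v$ is \emph{heavy} for flow $i$ if $A_i^{(v)}(t)-D_i(t)\geq h/M_{ii}$. We claim that in this case
\[
\sum_{(k,\sigma)\in\Sigma_i(v)}c(\sigma)\delta_k^\sigma\geq h-L_i .
\]
This is clear if one of these $\delta_k^\sigma$ equals $h/c(\sigma)$. Otherwise none is truncated. The pair $(i,\pi_i)$ then gives $D_i(t+h)-D_i(t)<h/M_{ii}$, so $D_i(t+h)<A_i^{(v)}(t)$, and the claim is Lemma~\ref{lem:path}.

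With~\eqref{eq:h}, the claim gives $g_{i,v}\leq-\varepsilon h/2$ at heavy nodes. The other nodes of $\pi_i$ form a suffix of this path, which holds less than $h/M_{ii}$ of flow $i$. The first sum is therefore at most
\[
-\frac{\varepsilon h}2B(t)+\sum_i\frac{h^2}{M_{ii}}\leq-\frac{\varepsilon h}2B(t)+\Gamma h^2 .\qedhere
\]
\end{proof}

\subsection{The stability region}

We say that a flow is \emph{fully controlled} if its whole path is one stretch.

\begin{theorem}\label{th:general}
Consider a network of arbitrary topology that satisfies (H').
\begin{enumerate}
\item If $\rho_i<1$ for all $i$, the network is robustly stable. The backlog and the delay of flow $i$ are at most
\[
\bar B_i=\frac{6\,\Gamma\,\Theta}{\varepsilon^2}\sqrt{\frac{\mu}{M_{ii}}}
\qquad\text{and}\qquad
\frac{L_i+\sum_kM_{ik}(b_k+\bar B_k)}{1-\rho_i}.
\]
\item Assume moreover that any two flows have at most one common segment, and that every window $w$ shared by several flows has a server $j$ with $c_w\leq c_j$. If $\rho_i>1$ for some fully controlled flow $i$, the network is not robustly stable.
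\end{enumerate}
\end{theorem}

The condition on a shared window holds if its size is at least its bandwidth-delay product, that is, the smallest rate of its servers times the sum of their latencies. Under the assumptions of the second statement, if all flows are fully controlled, the theorem decides robust stability except when $\max_i\rho_i=1$.

\begin{proof}
Let $h>2\Theta/\varepsilon$ and $B_0=3\Gamma h/\varepsilon$. Lemma~\ref{lem:drift} reads $V(t+h)\leq V(t)+\varepsilon h(B_0-B(t))$. If $B(t)\geq B_0$, then $V(t+h)\leq V(t)$. If $B(t)<B_0$, we use $\varepsilon h\leq\mu B_0$, which follows from $\mu\Gamma\geq1$, to obtain
\[
V(t+h)\leq\mu B(t)^2+\mu B_0(B_0-B(t))\leq\mu B_0^2 .
\]
As $V(t)=0$ for $t\leq0$, induction gives $V\leq\mu B_0^2$ at all times, hence $B_i\leq B_0\sqrt{\mu/M_{ii}}$. Letting $h$ decrease to $2\Theta/\varepsilon$ gives the backlog bound.

Next, $D_k^\sigma(t+d)-D_k^\sigma(t)\leq A_k(t+d)-D_k(t)\leq\bar B_k+b_k+r_kd$. If $D_i(t+d)<A_i(t)$, Lemma~\ref{lem:path} at the first node of $\pi_i$ gives $d\leq L_i+\sum_kM_{ik}(b_k+\bar B_k)+\rho_id$. This is the delay bound.

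For the second statement, let $w_1$ be the first node of $\pi_i$. If $k\neq i$ and $M_{ik}>0$, the assumptions imply that $M_{ik}=c_j$ for a server $j$ of $\pi_i\cap\pi_k$. By Lemma~\ref{lem:stretch}, applied to the stretch $\pi_i$, flow $k$ jams $w_1$ with cost $M_{ik}$. By the same lemma, flow $i$ jams $w_1$ with any positive cost less than $M_{ii}$. As $\rho_i>1$, Lemma~\ref{lem:unstable} concludes.
\end{proof}

\begin{example}
Suppose that each flow $i$ crosses at least two servers and has a single window, private and end-to-end, of size $W_i$. Suppose also that any two flows have at most one common segment. Let $R_{ik}$ be the smallest rate of a server of $\pi_i\cap\pi_k$, with $R_{ik}=+\infty$ if there is none. Up to its boundary, the region of robust stability is given by
\[
r_i\max\Big(\frac1{R_{ii}},\frac{L_i}{W_i}\Big)+\sum_{k\neq i}\frac{r_k}{R_{ik}}<1\qquad\text{for all }i.
\]
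Thus the loads add up along each path, and not only at each server. This covers the example with one flow per window of~\cite[Section~7.3]{Bou26}.
\end{example}

\begin{example}
Consider an $N\times N$ mesh of unit-rate directed links with XY routing, and one flow of rate $r$ for each ordered pair of distinct routers. Two paths have at most one common segment. Without windows, the network is feed-forward and is stable at any link utilization below 1.

Now give each flow an end-to-end window of size at least $L_i$. Then $\rho_i$ is $r$ times the number of flows that meet $\pi_i$. This number is at most $N^2(N-1)$, and equals $N^2(N-1)-(N-1)^2$ for a flow between opposite corners. The busiest link carries $N\lfloor N^2/4\rfloor$ flows. So the threshold of robust stability, measured by the utilization of this link, tends to $1/4$ as $N$ grows.
\end{example}

\section{A limit to exact per-flow analysis}
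\label{sec:undec}

A flow may still have a service guarantee when other flows overload their windows. We show that this cannot be decided in general. In this section only, the servers are the transmission delays of~\cite[Section~5]{Bou26}, with minimum and maximum delay both equal to 1: $D_i^{(j)}(t)=A_i^{(j)}(t-1)$.

We start from Hooper's theorem~\cite{Hoo66}: it is undecidable whether a Turing machine has an infinite run from some configuration, with an arbitrary infinite tape. The encoding of tapes by real numbers below is standard; see~\cite{BBKPT01}.

\begin{lemma}\label{lem:polytope}
The following problem is undecidable. Given a non-empty rational polytope $P\subseteq[0,1]^d$ and a finite list of triples $(a,a',\theta)$, where $a$ and $a'$ are coordinates and $\theta\in\{1/2,1\}$, is there a sequence $(z(t))_{t\in\N}$ in $P$ such that
\begin{equation}\label{eq:triple}
\min(z_a(t),\theta)\leq z_{a'}(t+1)
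\end{equation}
for all $t\in\N$ and all triples?
\end{lemma}

\begin{proof}
Take a Turing machine with alphabet $\{0,\ldots,g-1\}$ and at least one instruction. The maps $f_s(x)=(2s+x)/(2g)$ are injective and send $[0,1]$ to disjoint sub-intervals. Label each pair of a state $q$ and a symbol $s$ by a distinct rational $\langle q,s\rangle\in[0,1]$. If the instruction for $(q,s)$ writes $s'$, enters state $q'$ and moves right, define for each symbol $s''$ the polytope
\[
\big\{\big((\langle q,s\rangle,x,f_{s''}(y)),\ (\langle q',s''\rangle,f_{s'}(x),y)\big)\ :\ x,y\in[0,1]\big\}.
\]
Left moves are symmetric. Let $G_1,\ldots,G_h$ be all these polytopes.

The machine has an infinite run if and only if there is an infinite sequence of points whose consecutive pairs lie in $\bigcup_lG_l$. In one direction, encode a half-tape $s_1s_2\cdots$ by $\lim_n f_{s_1}\circ\cdots\circ f_{s_n}(0)$. In the other, the last two coordinates act as stacks. As the $f_s$ are injective with disjoint images, a pushed symbol is the one read at the matching pop. The symbols that are popped without having been pushed define the initial tape.

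Let $\mathbf e_l$ be the $l$-th unit vector. Let $P$ be the set of $(p,p',\lambda,\nu)$ such that $(p,p',\lambda)$ is in the convex hull of $\bigcup_lG_l\times\{\mathbf e_l\}$ and $\nu\in[0,1]^h$. Any rational affine function from $P$ to $[0,1]$ can be added as a coordinate. For two such functions, $\phi(z(t))=\psi(z(t+1))$ is enforced by two triples with $\theta=1$, one for $(\phi,\psi)$ and one for $(1-\phi,1-\psi)$. We require
\[
p(t+1)=p'(t),\qquad\nu(t+1)=\lambda(t)/2,\qquad\min(\lambda_l(t),1/2)\leq\nu_l(t+1)\quad\text{for all }l.
\]
Given the second condition, the third holds exactly when all $\lambda_l(t)\in\{0,1\}$. Then $\lambda(t)=\mathbf e_l$ and $(p(t),p(t+1))\in G_l$ for some $l$. So a solution exists if and only if the machine has an infinite run.
\end{proof}

\begin{theorem}\label{th:undec}
Consider the tandems satisfying (H) with two servers, both exact unit delays, with rational window sizes, and in which all flows other than flow 1 are $\gamma_{2,2}$-constrained. It is undecidable whether flow 1 is offered a rate-latency service curve with a positive rate. This remains true under the promise that otherwise, for every $A_1$, some trajectory respecting these constraints has $D_1=0$.
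\end{theorem}

\begin{proof}
Take an instance of Lemma~\ref{lem:polytope}. For each triple $(a,a',\theta)$, add a group $E$ of three new coordinates, equal on $P$ to $z_a$, $1-z_a$ and $1-z_{a'}$. The first of them gets the \emph{threshold} $\theta_k=\theta$. All other coordinates, including those added below, get the threshold $\theta_k=0$.

By adding complements and copies of coordinates, we may assume that the coordinates form $N$ pairs $(k,\bar k)$, and that $P$ is defined by the equalities $z_k+z_{\bar k}=1$ and by inequalities
\begin{equation}\label{eq:pack}
\sum_{k\in F}z_k\leq C_F,
\end{equation}
which include $z_k\leq1$ and $z_k+z_{\bar k}\leq1$ for all $k$. Indeed, after clearing denominators, complements remove the negative coefficients and copies remove the coefficients larger than 1. A copy $l$ of $k$ is enforced by $z_k+z_{\bar l}\leq1$ and $z_l+z_{\bar k}\leq1$. As $P$ is non-empty, $C_F\geq0$.

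\medskip\noindent\emph{The network.}
Besides flow 1, there is one cross flow per coordinate. All flows cross both servers. All throttles are placed before the first server, in this order:
\begin{enumerate}
\item for each group $E$, a window of size 8 over both servers, for the flows of $E$;
\item for each inequality~\eqref{eq:pack}, a window of size $|F|+C_F$ over the first server, for the flows of $F$;
\item the \emph{main} window, of size $3N$, over the first server, for all flows including flow 1;
\item for each cross flow $k$, a private window of size $1+\theta_k$ over the first server.
\end{enumerate}
In a trajectory, let $1+z_k(t)$ be the amount of cross flow $k$ that is at its private throttle or in the first server. By~\eqref{eq:window}, the first server holds $1+\min(z_k(t),\theta_k)$ of it, and the second server holds that same amount at time $t+1$. The windows of the second kind force $z(t)$ to satisfy~\eqref{eq:pack}, so $z(t)\in[-1,1]^{2N}$. Those of the first kind force
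\begin{equation}\label{eq:group}
\sum_{k\in E}\big(z_k(t+1)+\min(z_k(t),\theta_k)\big)\leq2 .
\end{equation}
When $z(t)$ and $z(t+1)$ are in $P$, inequality~\eqref{eq:group} is exactly~\eqref{eq:triple}.

Let $\Delta(z)=N-\sum_kz_k$. If $z$ satisfies~\eqref{eq:pack}, then $\Delta(z)\geq0$, with equality exactly when $z\in P$. Whenever the main window is full, the first server holds $\Delta(z(t))$ of flow 1.

\medskip\noindent\emph{If the instance has no solution.}
Then there are $L\geq1$ and $\eta>0$ such that every sequence of $L$ vectors of $[-1,1]^{2N}$ satisfying~\eqref{eq:pack} and~\eqref{eq:group} has a term with $\Delta\geq\eta$. Otherwise, a diagonal extraction from sequences of length $L$ with $\Delta<1/L$ would give a solution.

Suppose that flow 1 is backlogged at the main throttle throughout $(s,s+L]$. At one of the times $s+1,\ldots,s+L$, the first server holds at least $\eta$ of flow 1, and this data left the throttle during $[s,s+L)$. So the main throttle offers flow 1 the strict service curve $\eta\lfloor t/L\rfloor$, and the tandem offers it $\beta_{\eta/L,\,L+2}$.

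\medskip\noindent\emph{If the instance has a solution $(y(t))_{t\in\N}$.}
At each time $t\in\N$, let cross flow $k$ send
\[
1+y_k(t)-(y_k(t-1)-\theta_k)_+\in[0,2],
\]
where the last term is omitted for $t=0$. This flow is $\gamma_{2,2}$-constrained. Let the data reach its private throttle at once. By induction, $z=y(t)$ on $(t,t+1]$. By~\eqref{eq:pack} and~\eqref{eq:group}, the windows of the first two kinds are respected; on $(0,1]$, those of the first kind hold at most 5. As $\Delta(y(t))=0$, the cross flows fill the main window at all positive times. All of flow 1 can then stay at the main throttle forever.
\end{proof}

In these networks, the sets of servers of any two windows are nested. Nesting of the servers alone is thus not enough for an exact per-flow analysis. Any algorithm that outputs valid rate-latency curves must fail to find a positive rate on some network that guarantees one. The theorem relies on the lower bound on the delays, and it concerns one flow. It makes no claim about the stability of the whole network.

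\section{Conclusion}

Under blind multiplexing, a linked chain of overlapping windows has the same robust stability region as a single server in which each flow pays the largest cost on its path. This holds whether the windows are nested or interleaved, and the analysis uses only non-negative service curves. In general topologies, the same principle, applied to each path, gives the region for end-to-end windows up to its boundary, provided that paths do not meet twice.

Our conditions are only sufficient for the networks that are neither linked tandems nor covered by the second part of Theorem~\ref{th:general}, and we have not optimized the bounds of that theorem. It also remains to find the largest bursts that a network can tolerate when its rates lie outside the robust stability region.

\end{document}
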